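# Monotone methods for biproportional apportionment cannot stay within the fair shares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biproportional apportionment method is monotone if a party never loses a seat in a region when its vote there grows and all other data stay fixed. In vector apportionment the Largest Remainders rule is monotone in this sense and rounds each quota up or down. We prove that no method does the same for matrices: every monotone method violates both the lower and the upper quota defined by the fair shares. No other axiom is assumed. The instances have two lists per region and up to 3200 parties; in a larger variant no region has more than two seats. We also show that the maximum relative error of every monotone method is unbounded, on instances of growing size with positive votes and optimal relative error at most 23. On the positive side, we prove the conjecture of Serafini and Simeone that strongly optimal apportionments with respect to regional quotas are monotone. We also give a monotone rounding of the fair shares when the graph of the lists is planar.

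**Key words:** electoral systems, biproportional apportionment, fair shares, monotonicity, impossibility theorem, network flows.

## 1 Introduction

Several electoral systems fix both the number of seats of each region and the number of seats of each party. It then remains to decide how many seats go to each *list*, that is, to each party in each region where it runs. If seats were divisible, the natural answer would be the matrix of *fair shares*, obtained by scaling the rows and columns of the vote matrix until they have the prescribed sums. Balinski and Demange [3, 4] gave an axiomatic justification of this matrix.

Since seats are not divisible, a method is needed, and a voter may expect two things of it.

(i) (QUOTA) Each list gets its fair share, rounded down or up.

(ii) (MONOTONICITY) If the vote of one list grows and nothing else changes, that list does not lose a seat.

Each requirement can be met on its own. The divisor methods of Balinski and Demange satisfy (ii), which is one of their axioms. Controlled rounding of the fair shares (Cox and Ernst [8]) satisfies (i). So does the method recommended by Serafini and Simeone [13], which minimizes the maximum distance from the fair shares.

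Serafini and Simeone examine which of the Balinski–Demange axioms survive in their approach. They identify consistency as the main loss and leave monotonicity open, conjecturing that it holds at least when the targets are the regional quotas. Behind this lies a basic question: if consistency is given up, can (i) and (ii) be had together?

For vector apportionment the answer is yes, by the Largest Remainders rule. The impossibility theorem of Balinski and Young [5] concerns population monotonicity, a much stronger condition that compares two claimants while many populations change. In two dimensions, Mathieu and Verdugo [12] proved that divisor methods fail the quota conditions whatever the rounding rule, and derived an impossibility result from their bounds. Those bounds do not apply to a method designed to round the fair shares.

We show that for matrices the answer is no. Our results are the following.

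- Every monotone method violates both the lower and the upper quota on one of 512 fixed elections. These have at most 3200 parties, at most 6200 regions and two lists per region (Theorem 2).
- On larger instances the same happens with at most two seats per region. Thus no monotone method can promise even one seat to every list whose fair share exceeds one (Theorem 3).
- No monotone method approximates the minimum maximum relative error within a factor independent of the size. This holds even when all votes are positive and every region has one seat (Theorem 4).
- The conjecture of Serafini and Simeone on regional quotas is true (Theorem 5).
- Requirements (i) and (ii) are compatible when the bipartite graph of the lists is planar (Theorem 6).

The negative results assume neither anonymity, nor homogeneity, nor continuity, nor consistency.

The idea of the proof is as follows. An election with two lists per region is a flow problem, and raising one vote pushes flow around cycles. A long cycle may cross the same cut many times, so a small change of one vote can completely change the set of admissible roundings. We use this to build a block in which quota and monotonicity force a share of 8/23 to be rounded down in at least three cases out of four. Three such shares add up to more than one seat, so they cannot all be rounded down. A count then gives the contradiction.

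Sections 2 and 3 contain the definitions. In Sec. 4 we construct a parametric flow that cannot be rounded monotonically, and in Sec. 5 we turn it into elections. The positive results are in Sec. 6. In Sec. 7 we compare the results with earlier ones and list what remains open.

## 2 Apportionments, fair shares and monotonicity

An *instance* consists of a nonnegative integer matrix $V=[v_{ij}]$ of votes, positive integers $r_i$ (seats of region $i$) and positive integers $p_j$ (seats of party $j$), with $H:=\sum_i r_i=\sum_j p_j$. The *lists* are the pairs in $E:=\{(i,j): v_{ij}>0\}$.

A *fractional apportionment* is a nonnegative matrix with row sums $r$ and column sums $p$ that vanishes outside $E$. An *apportionment* is an integral one. By the Integrality Theorem for Flows [1], every fractional apportionment can be turned into an apportionment by rounding each entry down or up.

An instance is *regular* if some fractional apportionment is positive on all of $E$. We use the following classical facts [2, 3, 9]. A regular instance has exactly one fractional apportionment of the form $q_{ij}=\lambda_i v_{ij}\mu_j$ with $\lambda,\mu>0$. This is the *fair share matrix* $q$. It does not change when rows or columns of $V$ are multiplied by positive numbers. Among the fractional apportionments $Y$, it is the unique minimizer of

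$$D(Y,V):=\sum_{(i,j)\in E}\Big(Y_{ij}\log\frac{Y_{ij}}{v_{ij}}-Y_{ij}+v_{ij}\Big).$$

Each term of this sum lies between $0$ and $(Y_{ij}-v_{ij})^2/v_{ij}$.

We shall write votes as rational numbers. In a finite family of instances they become integers after multiplication by one common denominator, and this leaves the fair shares unchanged.

A *method* assigns to each regular instance a nonempty set of apportionments.

**Definition 1.** *A method is* monotone *if the following holds. Let $(V,r,p)$ and $(V',r,p)$ differ only in one entry, with $v'_{ij}>v_{ij}$. Then $x'_{ij}\ge x_{ij}$ for all outputs $x$ for $V$ and $x'$ for $V'$.*

This is the Monotonicity Axiom of Balinski and Demange. For the negative results we choose one output per instance, and we only compare instances with the same set of lists.

The next lemma allows us to remove zero votes.

**Lemma 1.** *Let $(V,r,p)$ be regular with fair share matrix $q$, and let $V^\kappa$ be obtained by replacing each zero of $V$ with $\kappa>0$. Then the fair share matrix $q^\kappa$ of $V^\kappa$ tends to $q$ as $\kappa\to0$.*

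*Proof.* A positive vote matrix is always regular. If $V$ has $\zeta$ zeros, then

$$D(q^\kappa,V^\kappa)\le D(q,V^\kappa)=D(q,V)+\zeta\kappa .$$

All terms on the left are nonnegative, so each of them stays bounded. This forces $q^\kappa_{ij}\to0$ outside $E$. Hence every limit point $\bar q$ of $q^\kappa$ is a fractional apportionment for $V$ with $D(\bar q,V)\le D(q,V)$, and so $\bar q=q$. ∎

## 3 Error measures

Following [13], we measure the distance of an apportionment $x$ from the fair shares by the maximum absolute error and the maximum relative error,

$$\tau(x):=\max_{(i,j)\in E}|x_{ij}-q_{ij}|,\qquad \sigma(x):=\max_{(i,j)\in E}\frac{|x_{ij}-q_{ij}|}{q_{ij}} .$$

Let $\tau^*$ and $\sigma^*$ be their minima over all apportionments. In [13] shortfalls of lists with $q_{ij}<1$ are left out of $\sigma$. This makes no difference to Theorem 4.

The apportionment $x$ satisfies *lower quota* if $x_{ij}\ge\lfloor q_{ij}\rfloor$ for all lists, and *upper quota* if $x_{ij}\le\lceil q_{ij}\rceil$ for all lists. It *stays within the fair shares* if both hold, which is the same as $\tau(x)<1$. By the Integrality Theorem, $\tau^*<1$ in every regular instance.

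## 4 A parametric flow with no monotone rounding

In this section a *flow* is any real vector on the arcs of a directed graph; negative values are allowed. The *net outflow* of a node is the flow leaving it minus the flow entering it.

Let $T$ be the set of the eight points $(\alpha,\beta)$ in the following table. Each point has type A or type B.

| | $\beta=10/23$ | $\beta=11/23$ | $\beta=12/23$ | $\beta=13/23$ |
|---|---|---|---|---|
| $\alpha=8/23$ | A | B | A | B |
| $\alpha=9/23$ | A | A | B | B |

Denote the points of each type, in any order, by $A_1,\dots,A_4$ and $B_1,\dots,B_4$.

**Lemma 2.** *Let $e,g:T\to\{0,1\}$, with $e$ nondecreasing in $\alpha$ and $g$ nondecreasing in $\beta$. Suppose that $e\le g$ at the points of type A and $e+g\le1$ at the points of type B. Then $e(8/23,\beta)=1$ for at most one value of $\beta$.*

*Proof.* Suppose this holds for two values $\beta<\beta'$. Then $e=1$ at $\beta$ and at $\beta'$ in both rows of the table. Some row has type A at $\beta$ and type B at $\beta'$: the first row for the numerators $(10,11)$ and $(12,13)$, and the second row for the other four pairs. In that row $g=1$ at $\beta$ and $g=0$ at $\beta'$, a contradiction. ∎

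We now build a network that imposes these inequalities. It depends on a margin $\varepsilon\in\{0,1/6000\}$. We put $\eta:=26\varepsilon$, so that $9\eta\le1/23$.

– **The grid.** For $1\le k,l\le4$, the vector $23(B_l-A_k)$ is integral and nonzero, with entries of absolute value at most 3. Since 23 is prime, there is a vector $\nu_{kl}\in\mathbb Z^2$ with a single nonzero entry, of absolute value at most 11, such that

$$\nu_{kl}\cdot(B_l-A_k)\equiv 13/23\pmod 1 .$$

For $t=(\alpha,\beta)$ define

$$\varphi_{kl}(t):=\frac9{23}+(k+l)\eta+\nu_{kl}\cdot(t-A_k).$$

Then

$$\varphi_{kl}(A_k)=\frac9{23}+(k+l)\eta,\qquad \varphi_{kl}(B_l)\equiv\frac{22}{23}+(k+l)\eta\pmod1. \tag{1}$$

Put also $\varphi_{k0}:=\alpha$, $\varphi_{k5}:=\beta$, $\varphi_{0l}:=\alpha+\beta$ and $\varphi_{5l}:=0$.

Consider the grid with nodes $(k,l)$, $0\le k,l\le4$, and the following 40 arcs. Each arc $a$ has a flow and an *own point* $t_a\in T$.

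| arc | from, to | range | flow | own point |
|---|---|---|---|---|
| $h_{kl}$ | $(k-1,l)\to(k,l)$ | $1\le k\le4,\ 0\le l\le4$ | $\varphi_{k,l+1}-\varphi_{kl}$ | $A_k$ |
| $d_{kl}$ | $(k,l)\to(k,l-1)$ | $0\le k\le4,\ 1\le l\le4$ | $\varphi_{k+1,l}-\varphi_{kl}$ | $B_l$ |

The flows are differences of values attached to adjacent faces, so they cancel at every node except the corners. At the corners the net outflows are

$$\alpha\text{ at }(4,0),\qquad -\alpha\text{ at }(0,4),\qquad \beta\text{ at }(0,0),\qquad -\beta\text{ at }(4,4). \tag{2}$$

By (1), the flow on an arc $a$ at its own point is congruent modulo 1 to the following number $s(a)$. Here $(\alpha,\beta)$ is the own point of the arc.

$$s(h_{k0})=\tfrac9{23}-\alpha+(k+1)\eta,\qquad s(h_{k1})=s(h_{k2})=s(h_{k3})=\eta,\qquad s(h_{k4})=\beta-\tfrac9{23}-(k+4)\eta,$$

$$s(d_{0l})=\tfrac{22}{23}-\alpha-\beta+(l+1)\eta,\qquad s(d_{1l})=s(d_{2l})=s(d_{3l})=\eta,\qquad s(d_{4l})=\tfrac1{23}-(l+4)\eta .$$

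All these numbers are at least $\eta$, because $\alpha\le9/23$, $\beta\ge10/23$, $\alpha+\beta\le22/23$ and $9\eta\le1/23$. Moreover

$$\sum_{l=0}^4 s(h_{kl})=\beta-\alpha\ \text{ at }A_k,\qquad \sum_{k=0}^4 s(d_{kl})=1-\alpha-\beta\ \text{ at }B_l . \tag{3}$$

In particular $s(a)\le4/23$. After subtracting an integer constant from the flow on each arc, we may write that flow as

$$f_a(t)=s(a)+n'_a(\alpha-\alpha_a)+n''_a(\beta-\beta_a),$$

where $t_a=(\alpha_a,\beta_a)$ and $n'_a,n''_a$ are integers with $|n'_a|+|n''_a|\le22$. The net outflows of $f$ differ from those described above by integer constants.

– **The strands.** Replace each grid arc $a$ by parallel arcs, called *strands*, of four kinds:

- $\max\{n'_a,0\}+1$ positive $\alpha$-strands $w$, with flow $b_w+(\alpha-\alpha_a)$;
- $\max\{-n'_a,0\}+1$ negative $\alpha$-strands $w$, with flow $b_w-(\alpha-\alpha_a)$;
- positive and negative $\beta$-strands, defined in the same way from $n''_a$ and $\beta-\beta_a$.

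There are at most 26 strands for each arc. Set $b_w:=\varepsilon$ on all of them but one, and choose the remaining $b_w$ so that their sum is $s(a)$. Since $s(a)\ge26\varepsilon$, every $b_w$ is at least $\varepsilon$. The flows on the strands of $a$ add up to $f_a(t)$, and at the own point $t_a$ each of them is at least $\varepsilon$.

Suppose positive $\alpha$-strands are traversed forwards and negative ones backwards. Then the $\alpha$-strands form a connected directed graph on the grid nodes. At each node, out-degree minus in-degree is the coefficient of $\alpha$ in the net outflow of $f$. By (2), there is an Euler trail of the $\alpha$-strands from $(4,0)$ to $(0,4)$. Likewise there is an Euler trail of the $\beta$-strands from $(0,0)$ to $(4,4)$.

Unfold each trail into a simple path by creating a new node for each visit to a grid node. The new node carries that grid node as its *label*. The strands keep their original orientations and flows. We obtain two disjoint paths, the $\alpha$-path and the $\beta$-path, with at most $40\cdot26+2=1042$ nodes in all.

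– **The block.** Attach three more arcs to the two paths:

- an arc $e$ with flow $\alpha$, entering the first node of the $\alpha$-path from outside;
- an arc $e'$ with flow $\alpha$, leaving the last node of the $\alpha$-path to the outside;
- an arc $g$ with flow $\beta$, from the last node of the $\beta$-path to its first node.

In the direction of travel, each strand of the $\alpha$-path carries $\alpha$ plus a constant, and similarly for $\beta$. Hence the net outflow $u$ of each node is now independent of $t$. By (2), the net outflows of the nodes with a given label add up to an integer.

For each of the 25 labels choose one node with that label as a root. From every other node with that label and with $u\notin\mathbb Z$, add a *fixed arc* to the root with constant flow $\lceil u\rceil-u\in(0,1)$. Now all net outflows are integer constants. This completes the *block*.

– **The network.** Take three copies of the block, indexed by $c=1,2,3$, with parameters $t_c=(\alpha_c,\beta_c)\in T$. Add two nodes $o$ and $o'$. Let each arc $e_c$ start at $o$ and each arc $e'_c$ end at $o'$. Add an arc $z$ from $o'$ to $o$ with flow

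$$\alpha_1+\alpha_2+\alpha_3-1\in[1/23,\,4/23].$$

From now on $t=(t_1,t_2,t_3)\in T^3$, and $y(t)$ denotes the resulting flow. The six arcs $e_c,g_c$ are the *controls*. The strands, the arcs $e'_c$ and the arc $z$ are the *wires*. The following properties are immediate from the construction.

(P1) The net outflows of $y(t)$ are integers independent of $t$.

(P2) On $e_c$ the flow is $\alpha_c$, and on $g_c$ it is $\beta_c$. On each fixed arc it is a constant in $(0,1)$. On each wire it has absolute value less than $1/2$.

(P3) The wires form a forest. Hence, once the net outflows are given, the flows on the wires are affine functions of the flows on the other arcs.

(P4) There are at most $3\cdot1042+2=3128$ nodes. There are at most 3124 wires and $3\cdot1017$ fixed arcs, hence at most 6181 arcs.

(P5) All flows are rational. If $\varepsilon=0$, they are multiples of $1/23$.

**Theorem 1.** *For each $t\in T^3$ let $\xi(t)$ be an integer flow with the same net outflows as $y(t)$ and with values in $\{0,1\}$ on the controls. Suppose that $\xi_{e_c}$ is nondecreasing in $\alpha_c$ and $\xi_{g_c}$ is nondecreasing in $\beta_c$, whenever the other five parameters are fixed. Then there are a point $t\in T^3$ and a wire $w$ such that*

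$$y_w(t)\ge\varepsilon\qquad\text{and}\qquad \xi_w(t)\le-1 .$$

*Proof.* Assume the contrary, so that $\xi_w(t)\ge0$ whenever $y_w(t)\ge\varepsilon$. The difference $\xi(t)-y(t)$ is a circulation. Thus $\xi(t)$ and $y(t)$ have the same net flow across every cut.

Fix a block and omit its index. The arcs $e$ and $e'$ are its only links with the rest of the network, so $\xi_{e'}=\xi_e$.

Suppose that the parameter of the block is $A_k$. Consider the set of its nodes whose label has first coordinate less than $k$. The only arc entering this set is $g$. The arcs leaving it are $e'$ and the strands $w$ of $h_{k0},\dots,h_{k4}$. By (3), the net flow of $y$ across this cut is zero. Therefore

$$\xi_g=\xi_e+\sum_w\xi_w\ge\xi_e ,$$

where the inequality holds because these strands are at their own point.

Suppose instead that the parameter is $B_l$. Consider the set of nodes of the block whose label has second coordinate less than $l$. No arc leaves this set. The arcs entering it are $e$, $g$ and the strands $w$ of $d_{0l},\dots,d_{4l}$. By (3), the flow of $y$ into the set is 1. Therefore

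$$\xi_e+\xi_g=1-\sum_w\xi_w\le1 .$$

So Lemma 2 applies to each block, for every choice of the parameters of the other two.

Now consider the 64 points of $T^3$ with $\alpha_1=\alpha_2=\alpha_3=8/23$. By Lemma 2, for each $c$ we have $\xi_{e_c}=1$ on at most 16 of them. Since $3\cdot16<64$, there is a point where $\xi_{e_1}=\xi_{e_2}=\xi_{e_3}=0$. The net outflow of $o$ is 1, so $\xi_z=-1$ at this point. But $y_z=1/23\ge\varepsilon$ there, a contradiction. ∎

The final count is the averaging argument familiar from hat guessing games [6].

## 5 Error bounds for monotone methods

A directed graph without loops defines an election as follows. The nodes are the parties. Each arc is a region in which only its head and its tail run. We use regions of two kinds.

- In a region with one seat, a flow $y$ stands for $y$ seats to the head and $1-y$ to the tail.
- In a region with $2R$ seats, a flow $y$ stands for $R+y$ seats to the head and $R-y$ to the tail.

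The number of seats of a party is then an integer constant minus its net outflow. Thus prescribing $p$ amounts to prescribing the net outflows, and apportionments correspond to integer flows.

It remains to choose the votes. We want the flow $\hat y(t)$ given by the fair shares to be close to $y(t)$, and we want each of the six parameters to act on a single vote. We shall use Pinsker's inequality in the following form: a one-seat region with votes $y$ and $1-y$ and with flow $\hat y$ contributes at least $2(\hat y-y)^2$ to $D$.

Let $\omega$ be the number of wires, and let $F$ be the set of controls and fixed arcs.

– **Absolute error.**

**Theorem 2.** *There is a family of 512 regular instances, with common $E$, $r$ and $p$, having the following properties.*

(a) *There are at most 3200 parties and at most 6200 regions, and each region has two lists.*

(b) *In each instance, $r$ and $p$ are the Largest Remainders apportionments of the $H$ seats according to the regional and the national vote totals.*

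(c) *For every monotone method there are an instance of the family and a region in which one list gets fewer seats than its fair share rounded down, and the other gets more than its fair share rounded up.*

*In particular, no monotone method satisfies lower quota, and none satisfies upper quota.*

*Proof.* Take $\varepsilon=1/6000$ and a large integer $R$. Each arc of $F$ becomes a region with one seat, and each wire a region with $2R$ seats. Part (a) follows from (P4).

By (P1) and (P2), the flow $y(t)$ corresponds to a matrix $Y(t)$ that is positive on all lists and has integer column sums independent of $t$. We take these sums as $p$.

Let $y^0$ be the flow when all three blocks have parameter $(8/23,10/23)$. Define the votes $V(t)$ as follows.

| region | votes of the head | votes of the tail |
|---|---|---|
| wire $w$ | $R+y^0_w$ | $R-y^0_w$ |
| arc $a\in F$ | $(1-y^0_a)\dfrac{y_a(t)}{1-y_a(t)}$ | $1-y^0_a$ |

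The matrix $Y(t)$ shows that all these instances are regular. Raising one of the six parameters raises the vote of the head of the corresponding control and changes no other vote.

Rescale the rows $a\in F$ so that their votes become $y_a(t)$ and $1-y_a(t)$, and call the new matrix $W(t)$. It has the same fair share matrix $q(t)$ as $V(t)$. Only the wires contribute to $D(Y(t),W(t))$. Hence

$$2\sum_{a\in F}\big(\hat y_a(t)-y_a(t)\big)^2\le D(q(t),W(t))\le D(Y(t),W(t))\le\frac{2\omega}{R-1}.$$

So $\hat y(t)\to y(t)$ on $F$ as $R\to\infty$, and by (P3) also on the wires. Choose $R$ so large that $|\hat y_w(t)-y_w(t)|<\varepsilon$ for all wires $w$ and all $t\in T^3$.

The outputs of a monotone method correspond to integer flows $\xi(t)$. Their values on the controls lie in $\{0,1\}$, because those regions have one seat. Thus all hypotheses of Theorem 1 hold, and for some $t$ and some wire $w$ we have $\hat y_w(t)>0$ and $\xi_w(t)\le-1$. The head of $w$ has fair share greater than $R$ and gets at most $R-1$ seats. The tail has fair share less than $R$ and gets at least $R+1$ seats. This proves (c).

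For (b), note that the vote matrix corresponding to $y^0$ has row sums $r$ and column sums $p$ exactly. The matrix $V(t)$ exceeds it only at the heads of the six controls, which lie in distinct rows and distinct columns. The excess at a control $a$ is

$$\frac{y_a(t)-y^0_a}{1-y_a(t)}\le\frac3{10},$$

so the total excess $\Delta$ is less than 2. If $\delta_j$ is the excess in column $j$, the national quota of party $j$ differs from $p_j$ by

$$\frac{H\delta_j-p_j\Delta}{H+\Delta}\in\Big[-\frac{2p_j}{H},\ \frac3{10}\Big].$$

Each node meets at most four wires, and $\omega\ge480$. Hence $p_j<H/4$ when $R$ is large. Each national quota is therefore at distance less than $1/2$ from $p_j$, and the Largest Remainders rule returns $p$. The same argument applies to the rows. ∎

Since $\tau^*<1$, Theorem 2 shows that minimax apportionment and controlled rounding with fair share targets are not monotone. No rule for choosing among the admissible roundings can repair this.

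– **Small regions.** Large regions are not the cause of the conflict. They can be avoided at the price of more parties.

**Theorem 3.** *There is a finite family of regular instances, with two lists and at most two seats in each region, on which every monotone method leaves some list of fair share greater than 1 without a seat.*

*Proof.* Take $\varepsilon=1/6000$. Each wire becomes a region with two seats, in which both lists have one vote.

Subdivide each arc $a\in F$ into a directed path of $R$ arcs through new nodes $u_1,\dots,u_{R-1}$. Each of these arcs becomes a region with one seat. Each new party has one seat, so all arcs of the path carry the same flow, which we regard as the flow on $a$. Put

$$\rho:=\frac{y_a(t)}{1-y_a(t)} .$$

Give $\rho^R$ votes to the head of the first arc of the path, and one vote to every other list on the path. Again each parameter acts on a single vote, and $y(t)$ gives a fractional apportionment $Y(t)$ that is positive on all lists.

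Multiply the column of $u_k$ by $\rho^{k-R}$, for $k=1,\dots,R-1$. The ratio of head votes to tail votes becomes $\rho$ in all $R$ regions of the path. After a row scaling, their votes are $y_a(t)$ and $1-y_a(t)$. Let $W(t)$ be the matrix obtained by doing this for all $a\in F$. Then

$$2R\sum_{a\in F}\big(\hat y_a(t)-y_a(t)\big)^2\le D(q(t),W(t))\le D(Y(t),W(t))\le2\omega . \tag{4}$$

By (P3), $\hat y(t)\to y(t)$ on all arcs as $R\to\infty$. For large $R$, Theorem 1 gives a point $t$ and a wire $w$ with $\hat y_w(t)>0$ and $\xi_w(t)\le-1$. The head of $w$ has fair share $1+\hat y_w(t)>1$ and gets no seat. ∎

The number two is best possible. If every region has one seat, then every apportionment stays within the fair shares, and maximizing the product of the votes of the elected lists is a monotone method.

– **Relative error.** Even with one seat per region, however, monotonicity forces arbitrarily large relative errors.

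**Theorem 4.** *For every $K>0$ there is a finite family of instances, of a size depending on $K$, with all votes positive and one seat per region, such that:*

(a) *$\sigma^*\le23$ in every instance of the family;*

(b) *every monotone method outputs an apportionment $x$ with $\sigma(x)>K$ in some instance of the family.*

*Proof.* Take $\varepsilon=0$. Fix a rational $\theta>0$ with $3\theta\le1/23-1/24$ and $1/(3\theta)-1>K$. Treat the arcs of $F$ as in the proof of Theorem 3.

Replace each wire $w$ by two one-seat regions: an arc $w^+$ parallel to $w$ and an arc $w^-$ opposite to $w$. The flow on $w$ is the flow on $w^+$ minus the flow on $w^-$. In both regions the head has $\theta$ votes and the tail has one vote.

Let $Y(t)$ be the fractional apportionment with flow $y_a(t)$ along each $a\in F$ and flow $\max\{\pm y_w(t),0\}$ on $w^\pm$. By (P5) its entries are multiples of $1/23$. Adding $1/4$ to the flows on all arcs $w^+$ and $w^-$ gives a fractional apportionment that is positive on all lists, so the instances are regular.

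Inequality (4) holds with its last term replaced by a constant that depends on $\theta$ but not on $R$. So we can choose $R$ such that $|\hat y_a(t)-y_a(t)|\le\theta$ on every arc $a$ of the original network, for all $t$.

Let $q^+$ and $q^-$ be the fair shares of the heads of $w^+$ and $w^-$. In the product of the two head-to-tail ratios the row and column multipliers cancel, so

$$q^+q^-\le\frac{q^+}{1-q^+}\cdot\frac{q^-}{1-q^-}=\theta^2 .$$

Hence $\min\{q^+,q^-\}\le\theta$. Since $q^+-q^-=\hat y_w(t)$, each entry of the fair share matrix is within $2\theta$ of the corresponding entry of $Y(t)$.

Now replace all zero votes by one small rational $\kappa>0$. By Lemma 1 we can choose $\kappa$ so that the new fair share matrices satisfy

$$|q_{ij}(t)-Y_{ij}(t)|\le3\theta\qquad\text{for all } i,\ j,\ t. \tag{5}$$

To prove (a), round $Y(t)$ to an apportionment. A list that gets a seat has $Y_{ij}(t)\ge1/23$. By (5) its fair share is at least $1/24$, so its relative error is at most 23. Every other list has relative error 1.

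To prove (b), we show that a monotone method gives a seat to some list with $Y_{ij}(t)=0$. This is clear if it ever gives a seat to one of the newly added lists. Otherwise its outputs correspond to integer flows $\xi(t)$, and Theorem 1 gives $t$ and $w$ with $y_w(t)\ge0$ and $\xi_w(t)\le-1$. Then the head of $w^-$ gets a seat, although its entry in $Y(t)$ is zero. In both cases, by (5), a list with fair share at most $3\theta$ gets a seat. Thus $\sigma(x)\ge1/(3\theta)-1>K$. ∎

**Remark.** Lemma 1 also applies to the families of Theorems 2 and 3. It shows that, even on positive vote matrices, a monotone method satisfying lower quota or upper quota would have to give seats to lists with arbitrarily small fair shares.

## 6 Two monotone methods

Both proofs in this section use conformal decomposition [1]. A *cycle matrix* is a matrix $C$ with entries $0,\pm1$ and zero row and column sums, whose support is a simple cycle of the bipartite graph with edge set $E$. Every matrix supported on $E$ with zero row and column sums is a positive combination of cycle matrices whose nonzero entries agree with it in sign.

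– **Regional quotas.** The regional quotas are

$$\bar q_{ij}:=\frac{r_i\,v_{ij}}{\sum_k v_{ik}} .$$

For a list $f$ put $\tau_f(x):=|x_f-\bar q_f|$. We recall two notions from [13].

An apportionment $x$ is *strongly optimal* if there are no list $f$ and apportionment $x^\circ$ such that $\tau_f(x^\circ)<\tau_f(x)$ and $\tau_h(x^\circ)\le\max\{\tau_h(x),\tau_f(x)\}$ for all lists $h$.

It is an *unordered lexico minimum* if its errors, sorted in nonincreasing order, form a lexicographically smallest vector.

The next theorem proves the conjecture stated in [13, Sec. 8].

**Theorem 5.** *Let $V'$ be obtained from $V$ by raising one entry $v_e$, with $r$ and $p$ unchanged. Let $x$ and $x'$ be apportionments for $V$ and $V'$. Suppose that, with respect to the corresponding regional quotas, both are strongly optimal or both are unordered lexico minima. Then $x'_e\ge x_e$.*

*Proof.* Suppose $x'_e<x_e$. Then $v_e>0$, and the region of $e$ contains another list. Hence the quota of $e$ strictly increases, the other quotas in its region decrease, and all remaining quotas are unchanged.

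Decomposing $x'-x$, we find a cycle matrix $C$ with $C_e=-1$ and $C_f(x'_f-x_f)\ge1$ on its support. Both $x+C$ and $x'-C$ are apportionments. For $f$ in the support of $C$ put

$$s_f:=C_f(x_f-\bar q_f),\qquad s'_f:=C_f(x'_f-\bar q'_f)-1 .$$

The only other nonzero entry of $C$ in the row of $e$ is $+1$. It follows that

$$s'_f\ge s_f\ \text{ for all } f,\qquad s'_e>s_e . \tag{6}$$

On the cycle, the errors of $x$ and $x+C$ are $|s_f|$ and $|s_f+1|$. The errors of $x'$ and $x'-C$ are $|s'_f+1|$ and $|s'_f|$.

Assume first that $x$ and $x'$ are strongly optimal. Let $m(s):=(\max_f s_f+\min_f s_f)/2$. If $m(s)\le-1/2$, then

$$\max_f|s_f+1|\le\max_f|s_f| .$$

In this case $x+C$ contradicts the strong optimality of $x$ at a list maximizing $|s_f|$, unless that list has $s_f=-1/2$. In the latter case the displayed inequality forces all $s_f$ to equal $-1/2$.

So either $m(s)>-1/2$ or $s$ is identically $-1/2$. Symmetrically, either $m(s')<-1/2$ or $s'$ is identically $-1/2$. Since $m(s')\ge m(s)$, both vectors are identically $-1/2$. This contradicts (6).

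Assume now that $x$ and $x'$ are unordered lexico minima. There are finitely many apportionments, so for all large integers $k$ both $x$ and $x'$ minimize the respective sums $\sum_f\tau_f^{2k}$. The function $G(s):=(s+1)^{2k}-s^{2k}$ is strictly increasing. Optimality gives

$$\sum_fG(s_f)\ge0\ge\sum_fG(s'_f),$$

which again contradicts (6). ∎

– **Planar graphs of lists.** The fair shares themselves can be rounded monotonically if the graph of the lists is planar. This covers all elections with two parties or two regions. The tool is the standard representation of planar circulations by face potentials (see, e.g., [11]).

**Theorem 6.** *On the regular instances whose bipartite graph of lists is planar, there is a monotone method that stays within the fair shares.*

*Proof.* For each triple $(E,r,p)$ fix a plane embedding and an apportionment $x^0$. Orient each edge from its region to its party, and let $L(f)$ and $R(f)$ be the faces to the left and to the right of the edge $f$.

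The difference $q-x^0$ is a circulation. Hence there is a unique function $\psi$ on the faces, zero on the outer face, such that

$$q_f-x^0_f=\psi(L(f))-\psi(R(f))\qquad\text{for all } f.$$

Define

$$x_f:=x^0_f+\lfloor\psi(L(f))\rfloor-\lfloor\psi(R(f))\rfloor .$$

Then $x-x^0$ is an integer circulation and $|x_f-q_f|<1$ for all $f$. Thus $x$ is an apportionment that stays within the fair shares.

Now raise $v_e$ to $v'_e$. We may assume $v_e>0$, since otherwise $x_e=0$. Decompose $q'-q$ conformally, and let $C$ be one of the cycle matrices used. Every term with $C_f\neq0$ in the sum below is positive, and the multipliers cancel around the cycle. Hence

$$0<\sum_{f\in E}C_f\log\frac{q'_f}{q_f}=C_e\log\frac{v'_e}{v_e},$$

and so $C_e=1$.

The face potential of a simple cycle is $0$ outside the cycle and constantly $1$ or constantly $-1$ inside it. Since $C_e=1$, its values on $(L(e),R(e))$ are $(1,0)$ or $(0,-1)$. Summing over the decomposition, $\psi(L(e))$ does not decrease and $\psi(R(e))$ does not increase. Therefore $x'_e\ge x_e$. ∎

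## 7 Comparison with other results

The Balinski–Young theorem [5] was freed from symmetry assumptions by Gölz, Peters and Procaccia [10] for five states. Varshney [14] did the same for four states, with comparisons across house sizes. These results use population monotonicity, and they fail for the one-vote condition of Definition 1. Theorem 2 shows that in two dimensions the weaker condition already conflicts with quota.

It even conflicts with each half of quota separately. In one dimension the Jefferson and Adams methods are population monotone and satisfy lower and upper quota, respectively. Mathieu and Verdugo [12] showed that these guarantees are lost by two-dimensional divisor methods. By Theorem 2, no monotone method of any kind can recover them.

The table summarizes the situation.

| Method | Monotone | Within the fair shares |
|---|---|---|
| Divisor methods [3, 4] | yes | no |
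| Any controlled rounding of the fair shares [8] | no (Theorem 2) | yes |
| Minimax absolute error from the fair shares [13] | no (Theorem 2) | yes |
| Unordered lexico minimum, regional quotas [13] | yes (Theorem 5) | no (Theorem 2) |
| Rounded face potentials, planar case only | yes (Theorem 6) | yes |

The choice of target quotas in [13] is therefore a real trade-off. Fair shares give an error below one seat and regional quotas give monotonicity, but no method has both monotonicity and an error below one seat from the fair shares.

Theorem 2 also rules out lotteries over monotone methods that stay within the fair shares with certainty. Monotonicity in expectation remains available. The argument that $C_e=1$ in the proof of Theorem 6 does not use planarity, and it shows that $q_e$ is nondecreasing in $v_e$. An unbiased controlled rounding of the fair shares (Cox [7]) is therefore monotone in expectation.

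Three questions are left open.

1. Our instances are far larger than actual elections. Theorems 2 and 6 place the least number of parties at which the conflict appears between 3 and 3200.
2. Theorem 2 uses zero votes. For positive vote matrices we have only Theorem 4 and the remark following it.
3. We have shown that every monotone method has absolute error greater than 1 on some instance. We do not know whether some monotone method keeps this error below a constant independent of the size.

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, *Network Flows: Theory, Algorithms and Applications*, Prentice Hall, 1993.

[2] M. Bacharach, *Biproportional Matrices and Input-Output Change*, Cambridge University Press, 1970.

[3] M.L. Balinski, G. Demange, "An axiomatic approach to proportionality between matrices", *Mathematics of Operations Research*, **14**, 700-719, 1989.

[4] M.L. Balinski, G. Demange, "Algorithms for proportional matrices in reals and integers", *Mathematical Programming*, **45**, 193-210, 1989.

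[5] M.L. Balinski, H.P. Young, *Fair Representation: Meeting the Ideal of One Man, One Vote*, Yale University Press, 1982.

[6] S. Butler, M.T. Hajiaghayi, R.D. Kleinberg, T. Leighton, "Hat guessing games", *SIAM Journal on Discrete Mathematics*, **22**, 592-605, 2008.

[7] L.H. Cox, "A constructive procedure for unbiased controlled rounding", *Journal of the American Statistical Association*, **82**, 520-524, 1987.

[8] L.H. Cox, L.R. Ernst, "Controlled rounding", *INFOR*, **20**, 423-432, 1982.

[9] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems", *Annals of Probability*, **3**, 146-158, 1975.

[10] P. Gölz, D. Peters, A.D. Procaccia, "In this apportionment lottery, the house always wins", arXiv:2202.11061, 2022.

[11] S. Khuller, J. Naor, P. Klein, "The lattice structure of flow in planar graphs", *SIAM Journal on Discrete Mathematics*, **6**, 477-490, 1993.

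[12] C. Mathieu, V. Verdugo, "Apportionment with parity constraints", arXiv:2108.04137, 2021.

[13] P. Serafini, B. Simeone, "Parametric maximum flow methods for minimax approximation of target quotas in biproportional apportionment", *Networks*, **59**, 191-208, 2012.

[14] L.R. Varshney, "Quota and population monotonicity across house sizes are incompatible for apportionment to four states", arXiv:2608.02759, 2026.
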